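\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DReg}{\textnormal{\textsc{D-Reg}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\parag}[1]{\par\vspace{2mm}\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}
\title{Minimax Dynamic Regret and the Price of Nonlinearity\\ in Non-stationary Multinomial Logit MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
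\maketitle

\begin{abstract}
Multinomial logit (MNL) mixture MDPs extend logistic bandits to reinforcement learning. When their parameters drift by a total of $\Delta$ over $K$ episodes, the weighted algorithm of Wang, Zhao and Zhou has dynamic regret of order $\kappa^{-1}\Delta^{1/4}K^{3/4}$, where the nonlinearity constant $\kappa$ can be exponentially small. We determine the minimax rate. With $\kappa$ the smallest positive transition probability, it is $\min\{K,\ \Delta^{1/3}K^{2/3}+\sqrt{\Delta K/\kappa}\}$, up to logarithms and factors polynomial in the dimension $d$ and the episode length $H$. This holds whenever $\Delta$, $d$ and the norm bound exceed polylogarithmic functions of $1/\kappa$. Once $K/(1+\Delta)\ge\poly(d,H)\kappa^{-3}$, the nonlinearity disappears and the minimax regret is $\widetilde\Theta(dH\sqrt K+d^{2/3}H^{7/6}\Delta^{1/3}K^{2/3})$. If every stage has its own parameter, our bounds in this regime match up to a factor $\sqrt H$. With $\Gamma\ge2$ abrupt changes the rate is $\sqrt{\Gamma K/\kappa}$, so there the nonlinearity never disappears. This rules out the curvature-free guarantees sought for piecewise-stationary logistic bandits. Our algorithm allows arbitrary initial states. Not knowing $\Delta$ or $\Gamma$ costs an additional term of order $\sqrt{K/\kappa}$, which we show is unavoidable. The results are statistical: the algorithm is not computationally efficient.
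\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{arametric} bandits and MDPs with time-varying parameters describe decision problems in which old data gradually lose their relevance. Performance is measured by dynamic regret, the loss against the policy that is optimal in each episode. Non-stationarity is measured by the path length $\Delta$ of the parameters, or by the number $\Gamma$ of times they change.

When the observations are discrete, the natural model is a softmax. This gives logistic bandits and, for transition kernels, MNL mixture MDPs~\cite{hwang,li24}. Such a model is nearly flat where an outcome is rare, and the analysis pays for this through a constant $\kappa^{-1}$ that can be exponential in the norm of the parameter. In stationary problems this cost is only additive, and the $\sqrt K$ term is free of $\kappa$~\cite{faury20,abeille,li24}.

Much less is known without stationarity. Wang, Zhao and Zhou~\cite{wzz} gave the first guarantee for drifting MNL mixture MDPs, of order $\kappa^{-1}\Delta^{1/4}K^{3/4}$. For drifting logistic bandits they obtained $\kappa^{-1/2}\Delta^{1/4}K^{3/4}$. For the piecewise-stationary case they stated a bound free of $\kappa$, in response to a question of Russac et al.~\cite{russac21}. These results suggest that nonlinearity is expensive under drift and harmless under abrupt changes. We show that, for long horizons, the opposite is true.

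\begin{table}[t]
\centering
\caption{Non-stationary terms of the dynamic regret, without logarithms. Here $\mathsf p$ stands for a polynomial in $d$ and $H$. Earlier bounds use constants that are at most our $\kappa$. The conditions for the lower bounds are in Section~\ref{sec:lower}.}
\label{tab}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|l|l|l}
\hline
\textbf{Setting}&\textbf{Previous work}&\textbf{Our upper bound}&\textbf{Our lower bound}\\\hline
Drifting logistic bandit&$\kappa^{-1/2}d^{3/4}\Delta^{1/4}K^{3/4}$~\cite{wzz}&$d^{2/3}\Delta^{1/3}K^{2/3}$&$d^{2/3}\Delta^{1/3}K^{2/3}$\\
&$\kappa^{-1}d\Delta^{1/3}K^{2/3}$, fixed arms~\cite{master}&$\quad+\,\mathsf p\sqrt{\Delta K/\kappa}$&$\quad+\sqrt{\Delta K/\kappa}$\\\hline
Drifting MNL MDP,&&$d^{2/3}H^{7/6}\Delta^{1/3}K^{2/3}$&$d^{2/3}H^{7/6}\Delta^{1/3}K^{2/3}$\\
shared parameter&&$\quad+\,\mathsf p\sqrt{\Delta K/\kappa}$&$\quad+\,H\sqrt{\Delta K/\kappa}$\\\hline
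Drifting MNL MDP,&$\kappa^{-1}dH^{7/4}\Delta^{1/4}K^{3/4}$~\cite{wzz}&$d^{2/3}H^{5/3}\Delta^{1/3}K^{2/3}$&$d^{2/3}H^{7/6}\Delta^{1/3}K^{2/3}$\\
stage-wise parameters&&$\quad+\,\mathsf p\sqrt{\Delta K/\kappa}$&$\quad+\,H\sqrt{\Delta K/\kappa}$\\\hline
Piecewise stationary&$\kappa^{-1}d\sqrt{\Gamma K}$, bandit with fixed arms~\cite{master}&$\mathsf p\sqrt{\Gamma K/\kappa}$&$H\sqrt{\Gamma K/\kappa}$\\\hline
\end{tabular}
\end{table}

\parag{Our Results.} Table~\ref{tab} gives a summary. Our main upper bound is
\begin{equation}\label{eq:main}
\Ot\Big(dH\sqrt K+d^{2/3}H^{7/6}\Delta^{1/3}K^{2/3}+(dH)^{7/4}\sqrt{\Delta K/\kappa}+d^3H^2/\kappa\Big).
\end{equation}
It holds for arbitrary initial states, and hence for logistic bandits with time-varying arm sets. It depends only logarithmically on the norm of the parameters. We prove the following about it.
\begin{enumerate}
\item[(i)] The first two terms are optimal in all of $d$, $H$, $\Delta$ and $K$ (Theorem~\ref{thm:walk}).
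\item[(ii)] The last two terms are optimal in $\kappa$, $\Delta$ and $K$ (Theorem~\ref{thm:needle}). The third term has no stationary counterpart. It is the cost of repeatedly checking whether a rare transition has become likely.
\item[(iii)] With $\Delta$ replaced by $1+\Delta$ in the third term, the bound holds without knowledge of $\Delta$ (Theorem~\ref{thm:ada}). No algorithm achieves~\eqref{eq:main} itself for all $\Delta$ at once.
\end{enumerate}
The algorithm separates two tasks. A coarse estimator finds the state-action pairs at which the logits are roughly known. It needs a number of samples linear in $1/\kappa$, while the drift it tolerates does not depend on $\kappa$. A weighted estimator then tracks the parameter at those pairs, and its analysis does not involve $\kappa$.

\section{Related Work}

\parag{Linear Bandits.} Cheung et al.~\cite{cheung} proved the lower bound $\Omega(d^{2/3}\Delta^{1/3}K^{2/3})$. The analyses of window, weighted and restart methods give $\Delta^{1/4}K^{3/4}$; see~\cite{wzz}. MASTER~\cite{master} attains $\Delta^{1/3}K^{2/3}$ for a fixed arm set without knowing $\Delta$. For changing arm sets and known $\Delta$, Hu et al.~\cite{hu} obtain $d^{5/6}\Delta^{1/3}K^{2/3}$.

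\parag{Generalized Linear Bandits.} Faury et al.~\cite{faury20} and Abeille et al.~\cite{abeille} moved $\kappa^{-1}$ to an additive term for stationary logistic bandits. Dong et al.~\cite{dong} showed, using many well-separated arms, that the dimension alone does not control the regret. Non-stationary versions are studied in~\cite{russac21,faury21,master,wzz}, and by Lee and Oh~\cite{leeoh} with constant cost per round.

\parag{MDPs with Function Approximation.} Hwang and Oh~\cite{hwang} introduced MNL transitions with one parameter shared by all stages. For stage-wise parameters, Li et al.~\cite{li24} proved the stationary bound $\Ot(dH^2\sqrt K+\kappa^{-1}d^2H^2)$. Park et al.~\cite{park} proved the lower bound $\Omega(dH^{3/2}\sqrt K)$, and Boudart et al.~\cite{boudart} gave matching variance-aware bounds. We do not improve on these stationary results. Drifting linear mixture MDPs are treated in~\cite{zhong,wzz}.

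\parag{Techniques.} Our weights use optimistic posterior sampling~\cite{zhang,agarwal} and its decoupling argument, which goes back to~\cite{russo16}. We combine this with fixed share~\cite{herbster} and sleeping experts~\cite{freund}. The randomly shifted grid comes from~\cite{kalai}. With full information, tracking costs of order $K^{1/3}\Delta^{2/3}$ are due to~\cite{baby}, and the dimension factor $d^{1/3}$ appears in~\cite{li26}. Unexplored pairs are treated as in R-max~\cite{rmax} and counted by the pigeonhole argument of~\cite{russo13}. Localizing a generalized linear model with a separate rough estimate is known in the stationary case~\cite{sawarni}; the new point here is to make this robust to drift at a scale independent of $\kappa$. Random exploration on several time scales is due to~\cite{auer,master}. Theorem~\ref{thm:needle} combines the geometry of~\cite{dong} with the hidden-window argument of~\cite{garivier}.

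\section{Multinomial Logit Mixture MDP}

\subsection{Problem Setting}

There are $K$ episodes of length $H\ge2$. The state and action spaces are finite, and their sizes do not enter the bounds. For each $z=(h,s,a)$ the learner knows a set $\mathcal S(z)$ of reachable states and features $\phi(z),\psi(s'|z)\in\R^d$. For $w\in\R^d$ and $s'\in\mathcal S(z)$, let
\[
\P_w(s'|z)=\frac{\exp(\psi(s'|z)^\top w)}{\sum_{s''\in\mathcal S(z)}\exp(\psi(s''|z)^\top w)} .
\]
Episode $k$ has transitions $\P_{w^k}$ and rewards $r^k(z)=\phi(z)^\top\theta^k\in[0,1]$. The sequence $(w^k,\theta^k,s_1^k)_{k\le K}$ is arbitrary but fixed in advance. The learner sees $s^k_1$, chooses a policy $\pi^k$, and observes the states $s_2,\dots,s_{H+1}$ and the rewards. As in~\cite{wzz}, rewards are observed exactly. If $V^k(\pi)$ is the expected total reward of $\pi$ in episode $k$, then
\[
\DReg=\sum_{k=1}^K\Big(\max_\pi V^k(\pi)-V^k(\pi^k)\Big).
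\]
Put $\delta_k=\|w^{k+1}-w^k\|_2+\|\theta^{k+1}-\theta^k\|_2$, $\Delta=\sum_{k<K}\delta_k$ and $\Gamma=\#\{k:\delta_k>0\}$.

\begin{assumption}\label{ass}
All features have Euclidean norm at most $1$, and $\|w^k\|_2,\|\theta^k\|_2\le B$ with $B\ge1$. Moreover, $\P_{w^k}(s'|z)\ge\kappa$ for all $k$, $z$ and $s'\in\mathcal S(z)$. The learner knows $B$, $\kappa$ and $K$.
\end{assumption}

The condition on $\kappa$ concerns only the true parameters. It is implied by~\cite[Assumption 6]{wzz}, which bounds products of two probabilities over the whole parameter ball. The notation $\Ot$ hides powers of $\log(BdHK)$.

We use two special cases. A \emph{logistic bandit} has $H=2$. The initial state encodes the arm set, and arm $x$ leads to a rewarding state with probability $\mu(x^\top w^k)$, where $\mu(t)=1/(1+e^{-t})$. The \emph{stage-wise model} of~\cite{wzz} has separate parameters $w_h^k,\theta_h^k\in\R^d$ at each stage, and its $\Delta$ is the sum of their path lengths. Stacking the parameters turns it into our model in dimension $dH$.

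\subsection{Algorithm and Regret Guarantee}

The algorithm, MNL-WeightPS, takes an accuracy $\eps\in[1/K,1]$. We measure errors in the logits by the seminorm
\[
|v|_z=\max_{s',s''\in\mathcal S(z)}\big(\psi(s'|z)-\psi(s''|z)\big)^\top v\ \le\ 2\|v\|_2 .
\]
The function $\log(\P_v/\P_u)(\cdot|z)$ has oscillation $|u-v|_z$, and $0$ lies between its minimum and its maximum. Hence
\begin{equation}\label{eq:osc}
\tfrac12|u-v|_z\le\max_{s'}\Big|\log\frac{\P_v(s'|z)}{\P_u(s'|z)}\Big|\le|u-v|_z .
\end{equation}
Set
\begin{gather*}
\tau=\frac1{8\sqrt H},\qquad \lambda=(48BHK)^{-2},\qquad m_0=d\log_2\Big(1+\frac{4K}\lambda\Big),\qquad \eta=\frac{\tau}{24\sqrt{m_0}},\\
D=\lceil d^3H/\kappa\rceil,\qquad n=\lceil D/\eps\rceil,\qquad \sigma=\frac{\eps}{64\sqrt{dH}},\qquad \gamma=\frac\eps d .
\end{gather*}
Let $\N$ be an $(\eta/4)$-net contained in the ball of radius $B$, with $|\N|\le(12B/\eta)^d$. Let $\beta=\log(2K|\N|)$.

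\parag{Coarse Estimator.} The episodes are divided into blocks of length $n$. Within a block we keep a candidate set $\mathcal C_k\subseteq\N$, initially $\N$, and a list of pairs $(\phi_i,r_i)$, initially empty. Let $\Lambda_k=\lambda I+\sum_i\phi_i\phi_i^\top$, and let $\hat r_k(z)$ be $\phi(z)^\top\Lambda_k^{-1}\sum_ir_i\phi_i$ clipped to $[0,1]$. Call $z$ \emph{resolved} in episode $k$ if
\begin{equation}\label{eq:resolved}
\|\phi(z)\|_{\Lambda_k^{-1}}\le1\qquad\text{and}\qquad |u-u'|_z\le\tau\quad\text{for all }u,u'\in\mathcal C_k .
\end{equation}
Along a trajectory $z_1,\dots,z_H$, let $h^\circ$ be the first stage at which $z_h$ is not resolved, with $h^\circ=H+1$ if there is none. If $h^\circ\le H$, the observation $(z,r,s')$ at that stage is called a \emph{probe}. Only probes update the coarse estimator.

A probe is appended to the list, as $(\phi(z),r)$, if $\|\phi(z)\|_{\Lambda_k^{-1}}>1$. It also gives a score $Z(u,v)$ to every ordered pair in $\N$. If $|u-v|_z\le8\eta$, the score is $0$. Otherwise, by~\eqref{eq:osc}, there is a state $y$ with $|\log(\P_v(y|z)/\P_u(y|z))|>4\eta$, which we fix as a function of $(z,u,v)$. Let $\alpha\in\{\pm\eta\}$ have the sign of this logarithm, and put
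\begin{equation}\label{eq:score}
Z(u,v)=\alpha\one\{s'=y\}-\P_u(y|z)\,e^{\alpha}(e^\alpha-1).
\end{equation}
We remove every candidate $u$ for which, for some $v\in\N$, the scores $Z(u,v)$ of the current block sum to more than $\beta$. If this would remove all candidates, we remove none.

Let $\Delta_b$ be the sum of $\delta_k$ over consecutive episodes inside block $b$. Call the block \emph{calm} if $\Delta_b\le\eta/4$. For a calm block, fix $\bar w\in\N$ with $\|\bar w-w^k\|_2\le\eta/2$ throughout the block.

\begin{lemma}\label{lem:coarse}
In a calm block, $|\hat r_k(z)-r^k(z)|\le\sqrt{m_0}\Delta_b+1/K$ at every resolved $z$. With probability at least $1-1/K$, the point $\bar w$ is never removed and the block contains at most $\big(8\beta/(\kappa\eta^2)+2\big)m_0=\Ot(D)$ probes.
\end{lemma}

\parag{Weighted Estimator.} Let $\G=\sigma\mathbb Z\cap[-B-\sigma,B+\sigma]$. We keep a probability vector $\omega_k$ on $\G^d$, which starts uniform and is never reset. Let $\mathcal W_k$ be the set of grid points within Euclidean distance $\tau/4$ of $\mathcal C_k$. It is nonempty because $\sigma\sqrt d\le\tau/8$. Let $q_k$ be $\omega_k$ conditioned on $\mathcal W_k$.

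\parag{Action Selection.} For a parameter $w$ and a policy $\pi$, define the surrogate value
\[
J_k(w,\pi)=\frac1H\,\E_{w,\pi}\Big[\sum_{h<h^\circ}\hat r_k(z_h)+(H+1-h^\circ)\Big]\in[0,1],
\]
where the trajectory starts at $s_1^k$ and follows $\P_w$ and $\pi$. Let $\pi_k^w$ maximize $J_k(w,\cdot)$, and let $f_k(w)$ be the maximum. The learner draws $W\sim q_k$ and runs $\pi_k^W$. From the observed trajectory it computes
\begin{equation}\label{eq:update}
g_k(w)=e^{\gamma f_k(w)}\prod_{h<h^\circ}\P_w(s_{h+1}|z_h)^{1/4},\qquad
\omega_k^+(w)=\begin{cases}\omega_k(w)\,g_k(w)\big/\sum_{w'}q_k(w')g_k(w'),&w\in\mathcal W_k,\\ \omega_k(w),&w\notin\mathcal W_k.\end{cases}
\end{equation}
Then $\omega_k^+$ is again a probability vector. To forget old data, we let $\omega_{k+1}$ be the law of a draw from $\omega_k^+$ in which each coordinate, independently with probability $1/(2dK)$, is replaced by a uniform element of $\G$.

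\begin{algorithm}[t]
\caption{MNL-WeightPS$(\eps)$}
\label{alg}
\begin{algorithmic}[1]
\STATE Let $\omega_1$ be uniform on $\G^d$
\FOR{$k=1,2,\dots$}
\STATE At the start of a block, set $\mathcal C_k=\N$ and erase the scores and the reward list
\STATE Observe $s_1^k$, draw $W\sim q_k$, and run $\pi_k^W$
\STATE Compute $\omega_k^+$ by~\eqref{eq:update}, and refresh coordinates to obtain $\omega_{k+1}$
\STATE If the episode contains a probe, update the reward list and the candidate set
\ENDFOR
\end{algorithmic}
\end{algorithm}

For an interval $I$ of episodes, define the cost of its drift by
\begin{equation}\label{eq:cost}
C_\eps(I)=\sum_{k:\,k,k+1\in I}\Big[\frac d\eps\min\Big\{d,\frac{\sqrt{dH}}{\eps}\|w^{k+1}-w^k\|_1\Big\}+\frac D\eps\min\big\{1,\sqrt{dH}\,\delta_k\big\}\Big].
\end{equation}
Write $C_\eps=C_\eps([K])$. This is nonincreasing in $\eps$, and
\begin{equation}\label{eq:Cprop}
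C_{2\eps}\le\tfrac12C_\eps,\qquad C_\eps\le\min\Big\{\Big(\frac{d^2\sqrt H}{\eps^2}+\frac{D\sqrt{dH}}\eps\Big)\Delta,\ \frac{2D\Gamma}{\eps}\Big\}.
\end{equation}

\begin{theorem}\label{thm:base}
There is $\iota=O(\log^3(BdHK))$ such that MNL-WeightPS$(\eps)$, run on any fixed subsequence of an interval $I\subseteq[K]$, has expected dynamic regret on that subsequence at most
\[
\iota H\big(\eps|I|+d^2/\eps+D+C_\eps(I)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:known}
Given an upper bound $\Delta$ on the path length, the expected dynamic regret~\eqref{eq:main} is achievable. Given an upper bound $\Gamma$ on the number of changes, so is $\Ot\big(dH\sqrt K+(dH)^{3/2}\sqrt{\Gamma K/\kappa}+d^3H^2/\kappa\big)$. In the stage-wise model,~\eqref{eq:main} becomes
\[
\Ot\big(dH^2\sqrt K+d^{2/3}H^{5/3}\Delta^{1/3}K^{2/3}+d^{7/4}H^{7/2}\sqrt{\Delta K/\kappa}+d^3H^5/\kappa\big).
\]
\end{corollary}

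\begin{proof}
For the first claim, let $\eps$ be the largest of $d/\sqrt K$, $(d^2\sqrt H\Delta/K)^{1/3}$ and $(D\sqrt{dH}\Delta/K)^{1/2}$. If $\eps\le1$, Theorem~\ref{thm:base} and~\eqref{eq:Cprop} give $\Ot(HK\eps+HD)$. If $\eps>1$, this bound is trivial. For the second claim, take $\eps=\max\{d,\sqrt{D\Gamma}\}/\sqrt K$. In the stage-wise model, the stacked parameter has dimension $dH$, norm at most $B\sqrt H$ and $\ell_1$ path length at most $\sqrt d\Delta$. The first part of~\eqref{eq:cost} is then at most $d^2H^2\Delta/\eps^2$, and we tune $\eps$ in the same way.
\end{proof}

\subsection{Analysis Framework}

We state the two remaining ingredients of Theorem~\ref{thm:base} and explain their roles. The proofs are in Appendix~\ref{app:base}.

Call episode $k$ \emph{good} if its block is calm and $\bar w\in\mathcal C_k$. This is determined before the episode starts. In a good episode,
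\begin{equation}\label{eq:local}
|w-w^k|_z\le\tau/2+\tau+\eta\le2\tau\qquad\text{for all }w\in\mathcal W_k\text{ and all resolved }z .
\end{equation}
The score~\eqref{eq:score} looks at a single next state, and only where two candidates clearly disagree. For this reason a small drift in the likely states cannot hide the evidence from a rare one, and the tolerance $\eta$ is independent of $\kappa$.

\parag{Variance Part Analysis.} Under~\eqref{eq:local}, the same Fisher information controls both the error in the value and the information in a trajectory. Comparing the two therefore needs no lower bound on curvature. Let $\E_k$ denote expectation given the first $k-1$ episodes, and put
\[
L_k(w)=\sum_{h<h^\circ}\log\frac{\P_w(s_{h+1}|z_h)}{\P_{w^k}(s_{h+1}|z_h)},\qquad
N_k=\sum_wq_k(w)e^{\gamma f_k(w)+L_k(w)/4},\qquad
\bar J_k=\sum_wq_k(w)J_k(w^k,\pi_k^w).
\]

\begin{lemma}\label{lem:step}
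In every episode, $\E_k\log N_k\le\gamma$. In a good episode, $\E_k\log N_k\le\gamma(\bar J_k+34\eps)$.
\end{lemma}

\parag{Bias Part Analysis.} We compare the weights with a random rounding of the true path. The rounding error may have norm $\sigma\sqrt d$, but its variance in each direction is at most $\sigma^2$. This gives the exponent $2/3$ on the dimension.

\begin{lemma}\label{lem:round}
Let $U$ be uniform on $[0,1)^d$, let $\tilde w^k=\sigma\lfloor w^k/\sigma+U\rfloor\in\G^d$, and let $\xi_k=\tilde w^k-w^k$. Then $\|\xi_k\|_2\le\tau/8$ and $\E[\xi_k\xi_k^\top]\preceq\sigma^2I$. The number of coordinates that change satisfies $\E\|\tilde w^{k+1}-\tilde w^k\|_0\le\min\{d,\|w^{k+1}-w^k\|_1/\sigma\}$.
\end{lemma}

\section{Unknown Non-stationarity}\label{sec:ada}

With arbitrary initial states, the optimal value can change between episodes even when the parameters do not. We therefore compare copies of Algorithm~\ref{alg} on randomly interleaved episodes, and count how often a coarser copy beats a finer one.

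\parag{Algorithm.} Assume $K\ge D$, since otherwise the theorem below is trivial. Increase $\iota$ if necessary so that $\iota\ge4\log(2K)$. \emph{Level} $i\ge0$ has accuracy $2^{-i}$, length $n_i=4^iD$ and threshold $t_i=32\iota2^iD$. Let $L$ be the largest level with $n_L\le K$. The algorithm Ada-WeightPS goes through phases $\ell=L,L-1,\dots,0$. Phase $\ell$ works as follows.
\begin{enumerate}
\item For each level $i\le\ell$, divide the remaining episodes into consecutive intervals of length $n_i$, the last possibly shorter. Give each interval a fresh copy of MNL-WeightPS$(2^{-i})$. Switch each interval \emph{on} independently with probability $2^{i-\ell}$.
\item In episode $k$, draw $i_k$ uniformly from $\{0,\dots,\ell\}$. If the level-$i_k$ interval containing $k$ is on, its copy plays the episode and learns from it. Otherwise the current level-$\ell$ copy plays the episode as a substitute, and its state is left unchanged.
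\item Let $Y_i(I)$ be the total reward, divided by $H$, of the episodes $k\in I$ with $i_k=i$. When a level-$j$ interval $I$ that is on ends, consider each level $i\in(j,\ell]$ whose interval containing $I$ is on. Raise an \emph{alarm} if $Y_j(I)-Y_i(I)\ge t_j/2$.
\item End the phase once it has at least $A_\ell=\lceil8(L+1)^2K/n_\ell\rceil$ alarms.
\end{enumerate}
Phase $0$ has no alarms and so lasts until episode $K$.

\begin{theorem}\label{thm:ada}
Without knowledge of $\Delta$ or $\Gamma$, Ada-WeightPS satisfies
\[
\E[\DReg]\le\Ot\Big(H\inf_{0<\eps\le1}\{\eps K+D/\eps+C_\eps\}\Big).
\]
In particular, its expected dynamic regret is
\[
\Ot\Big(\min\Big\{d^{2/3}H^{7/6}\Delta^{1/3}K^{2/3}+(dH)^{7/4}\sqrt{(1+\Delta)K/\kappa},\ \ (dH)^{3/2}\sqrt{(1+\Gamma)K/\kappa}\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:ada}.

\section{Lower Bounds}\label{sec:lower}

In this section $c>0$ denotes an absolute constant. All instances satisfy Assumption~\ref{ass}, have a fixed initial state, and have known, constant reward parameters. The learner may know the budgets $\Delta$ and $\Gamma$. The proofs are in Appendix~\ref{app:lower}.

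\begin{theorem}\label{thm:walk}
Let $\kappa\le1/4$ and $K\ge d^2H(1+\Delta)$. For every algorithm there is an instance with path length at most $\Delta$ on which
\[
\E[\DReg]\ge c\big(dH\sqrt K+d^{2/3}H^{7/6}\Delta^{1/3}K^{2/3}\big).
\]
In the stage-wise model the same holds with first term $dH^{3/2}\sqrt K$.
\end{theorem}

\begin{theorem}\label{thm:needle}
Let $\kappa\le10^{-3}$, $L_\kappa=\log(1/\kappa)$, $d\ge5L_\kappa^3$ and $B\ge2L_\kappa$. The following hold for every algorithm and every $K$.
\begin{enumerate}
\item[(a)] Some stationary instance has $\E[\DReg]\ge cH\min\{K,1/\kappa\}$.
\item[(b)] For each integer $G\ge1$, some instance with $\Gamma\le2G$ and $\Delta\le3L_\kappa G$ has $\E[\DReg]\ge cH\min\{K,\sqrt{GK/\kappa}\}$.
\item[(c)] If $\E[\DReg]\le HR$ on all stationary instances, then some instance with $\Gamma\le2$ and $\Delta\le3L_\kappa$ has $\E[\DReg]\ge cHK/(1+\kappa R)$.
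\end{enumerate}
For $H=2$, these instances are logistic bandits with a fixed arm set.
\end{theorem}

Comparing these theorems with Corollary~\ref{cor:known} gives the minimax rates.

\begin{corollary}\label{cor:minimax}
If $\kappa\le1/4$ and $K\ge d^7H^4\kappa^{-3}(1+\Delta)$, the minimax expected dynamic regret is
\[
\widetilde\Theta\big(dH\sqrt K+d^{2/3}H^{7/6}\Delta^{1/3}K^{2/3}\big).
\]
Under the conditions of Theorem~\ref{thm:needle}, and up to factors $\poly(d,H,\log(BK))$, it is
\[
\min\big\{K,\ \Delta^{1/3}K^{2/3}+\sqrt{\Delta K/\kappa}\big\}\quad\text{for }\Delta\ge3L_\kappa,\qquad
\min\big\{K,\ \sqrt{\Gamma K/\kappa}\big\}\quad\text{for }\Gamma\ge2 .
\]
\end{corollary}

\begin{proof}
In the first case the third term of~\eqref{eq:main} is at most the second, and the fourth is at most the first. Theorem~\ref{thm:walk} then matches the upper bound. In the other cases, the upper bounds follow from $\min\{K,1/\kappa\}\le\sqrt{K/\kappa}$. For the lower bounds use Theorem~\ref{thm:walk}, and Theorem~\ref{thm:needle}(b) with $G=\lfloor\Delta/(3L_\kappa)\rfloor$ or $G=\lfloor\Gamma/2\rfloor$. If $K<d^2H(1+\Delta)$, part (b) alone gives $K/\poly(d,H)$.
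\end{proof}

\begin{remark}
By Theorem~\ref{thm:needle}(c), the extra term $\sqrt{K/\kappa}$ in Theorem~\ref{thm:ada} is necessary. For large $K$, an algorithm with the optimal regret $\sqrt{K/\kappa}$ against two changes must also have regret of order $\sqrt{K/\kappa}$ on some stationary instance, up to the factors ignored above.
\end{remark}

\begin{remark}
The constants in~\cite{wzz} are infima over the whole parameter ball. For our instances with $B=2L_\kappa$, their logistic constant $c_\mu$ is at least $\kappa^2/4$ and their MNL constant is at least $\kappa^4/4$. Polynomial dependence on these constants is therefore also necessary, although we do not identify the best exponent.

Theorem 4 of~\cite{wzz} states a bound $\Ot(d^{2/3}\Gamma^{1/3}K^{2/3})$, with no dependence on $c_\mu$, for a class that includes piecewise-stationary logistic bandits. Take $\kappa=1/K$, $G=1$, $d=\lceil5\log^3K\rceil$ and $B=2\log K$ in Theorem~\ref{thm:needle}(b). The regret is then $\Omega(K)$. So that bound cannot hold with hidden factors polynomial in $B$, $\log K$ and $\log(1/c_\mu)$. Its proof applies a potential lemma to past features that are rescaled by the current estimates, whereas the lemma needs past features to stay fixed.
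\end{remark}

\section{Conclusion}

Non-stationarity has two separate costs in MNL mixture MDPs. Tracking the parameter costs $\Delta^{1/3}K^{2/3}$, whatever the curvature. Monitoring rare transitions costs $\sqrt{\Delta K/\kappa}$. The first cost dominates once $K/\Delta$ exceeds roughly $\kappa^{-3}$. Under abrupt changes, the monitoring cost dominates at all horizons.

Several questions remain. Our algorithm enumerates sets of size exponential in $d$, and we do not know an efficient algorithm with the same rates. The powers of $d$ and $H$ in the terms involving $\kappa$ are not matched by our lower bounds. In the stage-wise model, a factor $\sqrt H$ separates the leading terms. Finally, the coarse estimator and Ada-WeightPS use restarts, so the question in~\cite{wzz} of adapting through a discount factor alone is not answered here.

\appendices
\section{Analysis of MNL-WeightPS}\label{app:base}

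\subsection{Proof of Lemma~\ref{lem:coarse}}

\parag{Rewards.} By Lemma~\ref{lem:det}, the list has at most $m_0$ entries. Write $r_i=\phi_i^\top\theta^k+e_i$ with $|e_i|\le\Delta_b$, and let $\hat\theta=\Lambda_k^{-1}\sum_ir_i\phi_i$. Since $\sum_i\phi_i\phi_i^\top\preceq\Lambda_k$,
\[
\|\hat\theta-\theta^k\|_{\Lambda_k}\le\Big\|\sum_ie_i\phi_i\Big\|_{\Lambda_k^{-1}}+\sqrt\lambda B\le\Big(\sum_ie_i^2\Big)^{1/2}+\frac1K\le\sqrt{m_0}\Delta_b+\frac1K .
\]
The first claim follows from~\eqref{eq:resolved} and the Cauchy--Schwarz inequality.

\parag{Scores.} Consider a probe at $z$ in episode $k$, and a pair with $|u-v|_z>8\eta$. Condition on everything before the next state is drawn. Let $p=\P_{w^k}(y|z)\ge\kappa$ and $q=\P_u(y|z)e^\alpha$. By~\eqref{eq:osc}, $|\log(p/\P_{\bar w}(y|z))|\le\eta$.

If $u=\bar w$, then $p\le q$ when $\alpha>0$, and $p\ge q$ when $\alpha<0$. Hence
\[
\log\E\, e^{Z(\bar w,v)}\le(p-q)(e^\alpha-1)\le0 .
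\]
If $v=\bar w$, then $\operatorname{sign}(\alpha)\log(p/q)\ge4\eta-\eta-\eta=2\eta$. For either sign of $\alpha$, this gives $q(e^\alpha-1)\le pe^{-2\alpha}(e^\alpha-1)$. Hence
\[
\log\E\, e^{-Z(u,\bar w)}\le p(e^{-\alpha}-1)+q(e^\alpha-1)\le-p(1-e^{-\alpha})^2\le-\kappa\eta^2/4 .
\]
Let $M(u)$ be the number of probes so far in the block with $|u-\bar w|_z>8\eta$. We have shown that the $2|\N|$ processes
\[
\exp\Big(\sum Z(\bar w,v)\Big),\qquad\exp\Big(\frac{\kappa\eta^2}4M(u)-\sum Z(u,\bar w)\Big)
\]
are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, with probability at least $1-1/K$ none of them ever exceeds $e^\beta$. On this event $\bar w$ is never removed. Moreover, every remaining candidate has $\sum Z(u,\bar w)\le\beta$, and therefore $M(u)\le M_0:=8\beta/(\kappa\eta^2)$.

\parag{Number of Probes.} At most $m_0$ probes violate the first condition in~\eqref{eq:resolved}. We place the others, in order of arrival, into $\lfloor M_0\rfloor+1$ buckets.

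For such a probe at $z$, the triangle inequality gives a current candidate $u$ with $|u-\bar w|_z>\tau/2$. Put $v=u-\bar w$. Let $x$ be a difference of two features at $z$ with $x^\top v>\tau/2$, so that $\|x\|_2\le2$. Since $M(u)\le M_0$, some bucket contains only probes $z'$ with $|v|_{z'}\le8\eta$. We put the new probe there, together with $x$.

We claim that the vectors in every bucket satisfy the hypothesis of Lemma~\ref{lem:det}. Suppose this holds before the insertion. Then the chosen bucket has at most $m_0$ vectors $x_i$, and each has $|x_i^\top v|\le8\eta$. With $A=\lambda I+\sum_ix_ix_i^\top$,
\[
\|v\|_A^2\le4\lambda B^2+64\eta^2m_0\le\tau^2/4 .
\]
Hence $\|x\|_{A^{-1}}\ge x^\top v/\|v\|_A>1$, which proves the claim by induction. So each bucket holds at most $m_0$ probes, and the total is at most $(M_0+2)m_0$. This is $O(\beta m_0^2H/\kappa)=O(D\log^3(BdHK))$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

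For each fixed $w$, $e^{L_k(w)}$ is a stopped likelihood ratio, so $\E_ke^{L_k(w)/4}\le1$. Jensen's inequality and $f_k\le1$ give the first claim.

Let $F(z)$ be the covariance matrix of $\psi(s'|z)$ under $s'\sim\P_{w^k}(\cdot|z)$. In any episode, define
\[
F_k(\pi)=\E_{w^k,\pi}\sum_{h<h^\circ}F(z_h),\qquad\Sigma_k=\sum_wq_k(w)F_k(\pi_k^w).
\]
Both have trace at most $H$. Suppose $|w-w^k|_z\le1/4$ at all resolved $z$. By Lemma~\ref{lem:quad} and the chain rule, the relative entropy of the stopped trajectory under $(w^k,\pi)$ with respect to that under $(w,\pi)$ is at most $\|w-w^k\|^2_{F_k(\pi)}$. The surrogate payoff is a $[0,1]$-valued function of the stopped trajectory. Using Pinsker's inequality for the first bound, we get
\begin{equation}\label{eq:pinsker}
|J_k(w,\pi)-J_k(w^k,\pi)|\le\|w-w^k\|_{F_k(\pi)},\qquad\E_kL_k(w)\ge-\|w-w^k\|_{\Sigma_k}^2 .
\end{equation}

Now let the episode be good, so that~\eqref{eq:local} holds. Write $\bar f=\sum_wq_k(w)f_k(w)$ and $\mathcal I=\sum_wq_k(w)\|w-w^k\|^2_{\Sigma_k}$.

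\parag{Error in the Value.} For $w\in\mathcal W_k$, the range of $F_k(\pi_k^w)$ lies in that of $\Sigma_k$. Hence $F_k(\pi_k^w)\preceq a_w\Sigma_k$, where $a_w=\tr(\Sigma_k^\dagger F_k(\pi_k^w))$ and $\dagger$ denotes the pseudoinverse. Also $\sum_wq_k(w)a_w\le d$. By~\eqref{eq:pinsker} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:decouple}
\bar f-\bar J_k\le\sum_wq_k(w)\sqrt{a_w}\,\|w-w^k\|_{\Sigma_k}\le\sqrt{d\mathcal I}.
\end{equation}

\parag{Information.} Fix $w\in\mathcal W_k$ and let $S=\sum_{h<h^\circ}\|w-w^k\|^2_{F(z_h)}$. By~\eqref{eq:local}, $S\le4H\tau^2\le1$. Also $\E_kS=\|w-w^k\|_{\Sigma_k}^2$. The event $\{h<h^\circ\}$ is determined by $z_1,\dots,z_h$, so applying Lemma~\ref{lem:quad} stage by stage gives $\E_ke^{L_k(w)/2+S/12}\le1$. By the Cauchy--Schwarz inequality,
\[
\E_ke^{L_k(w)/4}\le\big(\E_ke^{-S/12}\big)^{1/2}\le(1-\E_kS/24)^{1/2}\le1-\|w-w^k\|^2_{\Sigma_k}/48 .
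\]
Since $\gamma\le1$, we have $\sum_wq_k(w)e^{\gamma(f_k(w)-\bar f)}\le1+\gamma^2$ and $e^{\gamma(f_k(w)-\bar f)}\ge1/e$. Jensen's inequality and~\eqref{eq:decouple} now give
\[
\E_k\log N_k\le\gamma\bar f+\gamma^2-\frac{\mathcal I}{132}\le\gamma\bar J_k+\gamma\sqrt{d\mathcal I}-\frac{\mathcal I}{132}+\gamma^2\le\gamma\bar J_k+34\gamma^2d .
\]
Since $\gamma d=\eps$, the proof is complete.\qed

\subsection{Proof of Lemma~\ref{lem:round}}

For real $t$, the integer $\lfloor t+U_j\rfloor$ has mean $t$ and lies within $1$ of $t$. The coordinates of $\xi_k$ are therefore independent, centered and bounded by $\sigma$. Together with $\sigma\sqrt d\le\tau/8$, this gives the first two claims. The third follows from $\Pr(\lfloor t+U_j\rfloor\ne\lfloor t'+U_j\rfloor)=\min\{1,|t-t'|\}$.\qed

\subsection{Proof of Theorem~\ref{thm:base}}

The summand in~\eqref{eq:cost} is a metric on pairs $(w,\theta)$, so passing to a subsequence does not increase the cost. We may therefore assume that the algorithm runs on all of $I=\{1,\dots,m\}$, with $m\le K$. Draw $U$ as in Lemma~\ref{lem:round}, independently of the whole interaction.

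\parag{Bias Part.} Let $X_k=\log\big(\omega_k^+(\tilde w^k)/\omega_k(\tilde w^k)\big)$. The refresh step moves $w$ to $w'$ with probability at least $e^{-1/K}(2dK|\G|)^{-\|w-w'\|_0}$. Also $\omega_1(\tilde w^1)=|\G|^{-d}$ and $\omega_m^+(\tilde w^m)\le1$. Telescoping gives
\[
\sum_{k\le m}X_k\le1+\log(2dK|\G|)\Big(d+\sum_{k<m}\|\tilde w^{k+1}-\tilde w^k\|_0\Big).
\]
Since $\eps\ge1/K$, we have $\log|\G|=O(\log(BdHK))$. Lemma~\ref{lem:round} then yields
\begin{equation}\label{eq:potential}
\frac1\gamma\sum_k\E X_k\le O(\log(BdHK))\big(d^2/\eps+C_\eps(I)\big).
\end{equation}

\parag{Variance Part.} By~\eqref{eq:update},
\[
X_k=\one\{\tilde w^k\in\mathcal W_k\}\big(\gamma f_k(\tilde w^k)+L_k(\tilde w^k)/4-\log N_k\big).
\]
Condition on $U$ and on the past, which fixes the indicator. Since $|\xi_k|_z\le\tau/4$ for all $z$, the bounds~\eqref{eq:pinsker} apply to $\tilde w^k$ in every episode. By Lemma~\ref{lem:step}, the conditional mean of $X_k$ is always at least $-\gamma-\|\xi_k\|^2_{\Sigma_k}$.

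In a good episode, $\|\tilde w^k-\bar w\|_2\le\tau/8+\eta/2\le\tau/4$, so the indicator equals $1$. Let $\pi_*^k$ be an optimal policy for episode $k$, and put $J_k^*=J_k(w^k,\pi_*^k)$. Since $f_k(\tilde w^k)\ge J_k(\tilde w^k,\pi_*^k)$, the conditional mean of $X_k$ is at least
\[
\gamma\big(J_k^*-\bar J_k-34\eps-\|\xi_k\|_{F_k(\pi_*^k)}\big)-\|\xi_k\|_{\Sigma_k}^2 .
\]
The matrices here do not depend on $U$. Lemma~\ref{lem:round} therefore gives $\E\|\xi_k\|_{F_k(\pi^k_*)}\le\sigma\sqrt H\le\eps$ and $\E\|\xi_k\|^2_{\Sigma_k}\le\sigma^2H\le\gamma\eps$. Writing $\chi_k$ for the indicator that episode $k$ is good, we obtain
\begin{equation}\label{eq:surrogate}
\E\big[\chi_k(J_k^*-\bar J_k)\big]\le\E X_k/\gamma+36\eps+\E[1-\chi_k].
\end{equation}

\parag{Regret.} In a calm block $b$, put $e_b=\sqrt{m_0}\Delta_b+1/K$. Compare the true and the surrogate payoff on the same trajectory. By Lemma~\ref{lem:coarse}, for every policy $\pi$,
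\[
V^k(\pi)/H-e_b\le J_k(w^k,\pi)\le V^k(\pi)/H+e_b+\Pr\nolimits_{w^k,\pi}(h^\circ\le H).
\]
Combining this with~\eqref{eq:surrogate} gives
\[
\frac{\E[\DReg]}H\le\frac1\gamma\sum_k\E X_k+36\eps m+2\sum_k\E[1-\chi_k]+2\sum_{b\text{ calm}}|b|\,e_b+\E[\#\text{probes in calm blocks}].
\]
The expected number of episodes in calm blocks where the event of Lemma~\ref{lem:coarse} fails is at most $m/K\le1$. There are at most $m/n+1$ blocks, so the last term is $O(\log^3(BdHK))(\eps m+D)$.

Let $\Psi_b=\sum\min\{1,4\delta_k/\eta\}$, summed inside block $b$. If $b$ is not calm, then $\Psi_b\ge1$. If $b$ is calm, then $\Psi_b=4\Delta_b/\eta\ge\sqrt{m_0}\Delta_b$. The third and fourth terms together are therefore at most $4+2n\sum_b\Psi_b$. Since $n\le2D/\eps$ and $4/\eta=768\sqrt{m_0H}$, this is at most $4+O(\log(BdHK))\,C_\eps(I)$. Adding~\eqref{eq:potential} proves the theorem.\qed

\section{Analysis of Ada-WeightPS}\label{app:ada}

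\begin{proof}[Proof of Theorem~\ref{thm:ada}]
All values and regrets in this proof are divided by $H$. Write $C^{(i)}=C_{2^{-i}}$, and let $\Phi$ be the infimum in the theorem. If $C^{(0)}>K$, then $\Phi\ge K$ and there is nothing to prove. Otherwise let $\ell^*\le L$ be the largest level with $C^{(\ell^*)}\le2^{-\ell^*}K$. All levels $i\le\ell^*$ then have $C^{(i)}\le2^{-i}K$. We claim that
\begin{equation}\label{eq:Phi}
2^{-\ell^*-1}K\le\Phi .
\end{equation}
For $\eps\ge2^{-\ell^*-1}$, the term $\eps K$ is large enough. For smaller $\eps$, use $C_\eps\ge C^{(\ell^*+1)}$ if $\ell^*<L$. If $\ell^*=L$, use the term $D/\eps$ and $4^{L+1}D>K$.

\parag{A Coupling.} Fix a phase $\ell$ and condition on the earlier phases. Draw $i_k$ for all remaining episodes. Run every copy, whether on or off, on the episodes of its interval for which $i_k$ equals its level. The switches are independent of this experiment, and the real phase is obtained by reading off the copies that are on. Substitute episodes affect neither the copies nor the alarms. Given $(i_k)$, the copies are independent and Theorem~\ref{thm:base} applies to each of them.

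In this experiment, let $\rho_i(I)\ge0$ be the regret and $Y_i(I)$ the reward in the episodes $k\in I$ with $i_k=i$. For an interval $I$ of level $j$, Theorem~\ref{thm:base} gives
\begin{equation}\label{eq:copy}
\E[\rho_j(I)\mid(i_k)]\le\iota\big(3\cdot2^jD+C^{(j)}(I)\big).
\end{equation}
There are at most $2K/n_i$ intervals of level $i$. So the total regret $\rho_i$ of level $i$ satisfies
\begin{equation}\label{eq:level}
\E\rho_i\le7\iota2^{-i}K\qquad\text{for }i\le\min\{\ell,\ell^*\}.
\end{equation}

The quantity $Y_i(I)+\rho_i(I)-\frac1{\ell+1}\sum_{k\in I}\max_\pi V^k(\pi)/H$ is a sum of martingale differences bounded by $2$. For $I$ of level $j$, we have $t_j/8\ge4\iota\sqrt{|I|}$. By the Azuma--Hoeffding inequality, the quantity exceeds $t_j/8$ in absolute value with probability at most $2e^{-2\iota^2}$. There are at most $(L+1)^2K$ pairs $(i,I)$. Hence there is an event $\mathcal E$, of probability at least $1-1/(8K)$, on which
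\begin{equation}\label{eq:compare}
\big|\big(Y_j(I)-Y_i(I)\big)-\big(\rho_i(I)-\rho_j(I)\big)\big|\le t_j/4
\end{equation}
for all $j<i\le\ell$ and all intervals $I$ of level $j$.

\parag{Regret of a Phase.} Let $R_i$ be the regret in those episodes of the phase in which $i_k=i$ and the level-$i$ interval is on. The policy distribution of the level-$\ell$ copy is fixed before $i_k$ is drawn. Substitute episodes therefore contribute at most $\ell\,\E R_\ell$ in expectation. For $i\le\ell^*$,~\eqref{eq:level} gives $\E R_i\le2^{i-\ell}\E\rho_i\le7\iota2^{-\ell}K$.

Now fix $i$ with $\ell^*<i\le\ell$, and let $R_i(I)$ be the part of $R_i$ incurred in $I$. An interval $I$ of level $j\ge1$ splits into at most four intervals $I'$ of level $j-1$, and $4t_{j-1}=2t_j$. Thus
\[
(R_i(I)-t_j)_+\le t_j\one\{R_i(I)>t_j\}+\sum_{I'}(R_i(I')-t_{j-1})_+ .
\]
At level $0$ the left side vanishes, because $R_i(I)\le D\le t_0$. Call an interval $I$ of level $j\le\ell^*$ \emph{heavy} if it starts during the phase, lies in a level-$i$ interval that is on, and has $\rho_i(I)>t_j$. Iterating from level $\ell^*$ gives
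\begin{equation}\label{eq:heavy}
R_i\le64\iota2^{-\ell^*}K+\sum_{j\le\ell^*}t_j\,\#\{\text{heavy intervals of level }j\}.
\end{equation}
Call $I$ \emph{smooth} if $C^{(j)}(I)\le2^jD$. By~\eqref{eq:Cprop}, the intervals that are not smooth contribute at most $\sum_{j\le\ell^*}32\iota C^{(j)}\le64\iota2^{-\ell^*}K$ to~\eqref{eq:heavy}.

Whether $I$ is heavy is determined by $(i_k)$ and by the copies and switches of the other intervals. Indeed, the copy and switch of $I$ play no part in alarms raised before $I$ starts. Condition on these variables. If $I$ is smooth, then $\rho_j(I)$ has conditional mean at most $t_j/8$ by~\eqref{eq:copy}. So, with conditional probability at least $2^{j-\ell-1}$, the interval $I$ is on and $\rho_j(I)\le t_j/4$.

On $\mathcal E$, a heavy interval with these two properties raises an alarm by~\eqref{eq:compare}, provided it ends within the phase. Fewer than $A_\ell$ alarms occur before the last episode of the phase, and only one level-$j$ interval contains that episode. So on $\mathcal E$ there are at most $A_\ell$ such intervals of level $j$. Outside $\mathcal E$ there are at most $K$. Therefore
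\[
t_j\,\E\#\{\text{smooth heavy intervals of level }j\}\le t_j2^{\ell-j+1}(A_\ell+1)=\Ot(2^{-\ell}K).
\]
Summing over $i$ and $j$, the expected regret of phase $\ell$ is $\Ot(2^{-\min\{\ell,\ell^*\}}K)$.

\parag{Number of Phases.} Let $\ell\le\ell^*$. On $\mathcal E$, an alarm for level $i$ and a level-$j$ interval $I$ requires $\rho_i(I)\ge t_j/4$. It also requires two independent switches to be on. By~\eqref{eq:level}, the expected number of alarms on $\mathcal E$ is at most
\[
\sum_{j<i\le\ell}2^{i-\ell}2^{j-\ell}\,\frac{28\iota2^{-i}K}{t_j}\le(L+1)^2\frac K{n_\ell}\le\frac{A_\ell}8 .
\]
By Markov's inequality, the phase ends early with probability at most $1/4$. Phase $\ell^*-r$ is thus reached with probability at most $4^{-r}$. The total expected regret is
\[
\Ot(2^{-\ell^*}K)\Big(L+\sum_{r\ge0}4^{-r}2^r\Big)=\Ot(\Phi),
\]
by~\eqref{eq:Phi}. The explicit bounds follow from~\eqref{eq:Cprop} as in Corollary~\ref{cor:known}, with $\sqrt{D/K}$ in place of $d/\sqrt K$.
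\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We use the following bound on the Bernoulli relative entropy. It is Taylor's theorem applied to $\log(1+e^t)$:
\begin{equation}\label{eq:kl}
\operatorname{kl}(\mu(t),\mu(t'))\le\tfrac12(t-t')^2\max_{s\text{ between }t,t'}\mu'(s),\qquad\mu'(s)\le\min\{1/4,e^s\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:walk}}

\parag{Instance.} Let $H_0=\lfloor H/2\rfloor$. The state consists of the stage and an integer position $y$, initially $0$. The actions are $x\in\{\pm d^{-1/2}\}^d$. In each of the first $H_0$ stages the reward is zero and the position moves to $y\pm1$, with features $\pm x/2$. It therefore moves up with probability $\mu(x^\top w)$. Afterwards the position stays fixed, and each stage pays
\[
g(y)=\min\Big\{1,\max\Big\{0,\frac12+\frac y{10\sqrt{H_0}}\Big\}\Big\}.
\]
This reward is linear, with $\phi=g(y)e_1$ and $\theta=e_1$.

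Let $\nu$ be the number of parameter vectors that drive the walk. Thus $\nu=1$ in our model and $\nu=H_0$ in the stage-wise model. Put
\[
n_*=\nu\Big(\frac{dK}{\sqrt{H_0}\Delta}\Big)^{2/3},\qquad m=\min\{K,\lceil n_*\rceil\},\qquad a=\frac d2\sqrt{\frac\nu{mH_0}},
\]
with $n_*=\infty$ if $\Delta=0$. The assumption on $K$ gives $\min\{K,n_*\}\ge\nu d^2$, and hence $a\le1/\sqrt{H_0}$.

Every $m$ episodes, draw each of the $\nu$ vectors independently and uniformly from $\{\pm a/\sqrt d\}^d$. All positive transition probabilities are at least $\mu(-1)>1/4$. If $m=K$, the path length is zero. Otherwise it is at most $2a\nu K/m\le\Delta$, because $m\ge n_*$.

\parag{Sign Errors.} Flipping one sign of one vector changes at most $mH_0/\nu$ logits, each by $2a/d$. By~\eqref{eq:kl}, the relative entropy between the two laws of the interaction is at most $mH_0a^2/(2\nu d^2)=1/8$. Their total variation distance is thus at most $1/4$. Fix an episode, and let $p_h\in[0,1]$ be the fraction of coordinates in which the action and the parameter at stage $h\le H_0$ have opposite signs. Pairing each sign pattern with its flip gives $\E p_h\ge\frac12(1-\frac14)=\frac38$.

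\parag{Regret.} Since $g$ is nondecreasing, it is optimal always to move up with the largest probability, $\mu(a)$. Let $y_h$ be the learner's position at stage $h$. Let $Y_h$ be $y_h$ plus $H_0-h$ independent optimal steps. On $[-1,1]$ we have $\mu'\ge1/6$, so the learner's probability of moving up is at most $\mu(a)-ap_h/3$. Telescoping the optimal value function along the trajectory shows that the expected regret of the episode is at least
\[
(H-H_0)\sum_{h\le H_0}\E\Big[\frac{ap_h}3\big(g(Y_h+1)-g(Y_h-1)\big)\Big].
\]
The difference of the two values of $g$ is nonnegative. It equals $1/(5\sqrt{H_0})$ when $|Y_h|\le4\sqrt{H_0}$. Given the parameters, $Y_h$ is the sum of a drift bounded by $aH_0\le\sqrt{H_0}$ and a martingale of variance at most $H_0$. Chebyshev's inequality gives $\Pr(|Y_h|>4\sqrt{H_0})\le1/9$. The expected regret per episode is therefore at least
\[
\frac H2\cdot H_0\cdot\frac a3\cdot\frac1{5\sqrt{H_0}}\Big(\frac38-\frac19\Big)\ge\frac{Hd}{240}\sqrt{\frac\nu m}.
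\]
Since $m\le\min\{K,2n_*\}$, the total is at least $cH\big(d\sqrt{\nu K}+d^{2/3}H_0^{1/6}\Delta^{1/3}K^{2/3}\big)$. Some realization of the signs attains this average, and $H_0\ge H/3$.\qed

\subsection{Proof of Theorem~\ref{thm:needle}}

\parag{Instance.} At the first stage, arm $x$ leads to a state with feature $x$ or to a state with feature $0$. Both states are absorbing. The first pays $1$ per stage and the second pays $0$. The regret is thus $H-1\ge H/2$ times that of a logistic bandit, and we work in bandit units.

Let $b=\log(1/(2\kappa))-1$ and $N=\lceil e^b\rceil$. Then $e^b=1/(2e\kappa)>128$ and $N\le1/\kappa$. There are unit vectors $v_1,\dots,v_N\in\R^{d-1}$ with $|v_i^\top v_j|\le1/L_\kappa$ for $i\ne j$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability less than $N^2\exp(-(d-1)/(2L_\kappa^2))\le1$. Define the arms and parameters by
\[
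x_0=0,\qquad x_i=\frac{(1,v_i)}{\sqrt2},\qquad w_0=\sqrt2\,(-b,0),\qquad w_i=\sqrt2\,\big(-b,(b+1)v_i\big).
\]
We call $x_1,\dots,x_N$ the risky arms. Arm $x_0$ always has logit $0$. Under $w_0$, every risky arm has logit $-b$. Under $w_i$, arm $x_i$ has logit $1$, and the other risky arms have logits in $[-b-1,-b+1]$. All positive transition probabilities are at least $\mu(-b-1)\ge\kappa$. Also $\|w_i\|_2\le2L_\kappa$ and $\|w_i-w_0\|_2\le\frac32L_\kappa$.

\parag{One Segment.} Consider $m$ episodes and an integer $1\le M\le m$. Choose $M$ disjoint windows of length $\lfloor m/M\rfloor$. The null instance uses $w_0$ throughout. Alternative $(i,j)$ uses $w_i$ in window $j$ and $w_0$ elsewhere. Let $R_0$ be the expected regret under the null, and let $R_1$ be the average expected regret over the alternatives. We claim that
\begin{equation}\label{eq:window}
R_0\le Me^b/128\quad\Longrightarrow\quad R_1\ge m/(20M).
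\end{equation}
Let $E_{ij}$ be the expected number of pulls of $x_i$ in window $j$ under the null. Each risky pull there costs at least $1/4$, so $\sum_{i,j}E_{ij}\le4R_0\le Me^b/32$. We have $\operatorname{kl}(\mu(-b),\mu(1))\le\log(1+e)\le2$. By~\eqref{eq:kl}, a pull of any other risky arm contributes at most $2e^{-b}$. The relative entropy of the null with respect to alternative $(i,j)$ is therefore at most
\[
2E_{ij}+2e^{-b}\sum_{i'}E_{i'j}.
\]
Its average over $(i,j)$ is at most $4e^{-b}\sum_{i,j}E_{ij}/M\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

On average, the expected fraction of window $j$ spent on $x_i$ under alternative $(i,j)$ is thus at most $1/N+1/4\le1/2$. Every other pull in that window costs at least $\mu(1)-1/2>1/5$. Since $\lfloor m/M\rfloor\ge m/(2M)$, this proves~\eqref{eq:window}.

\parag{The Three Claims.} For (a), take $m=K$ and $M=1$. All the instances are then stationary, and~\eqref{eq:window} gives $\max\{R_0,R_1\}\ge\min\{e^b/128,K/20\}$.

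For (b), we may assume $G\le K$. Use $G$ segments of length $m=\lfloor K/G\rfloor$, with $M=\lceil\sqrt{me^{-b}}\rceil$, and use $w_0$ in any remaining episodes. By~\eqref{eq:window}, $R_0+R_1\ge c\min\{m,\sqrt{m/\kappa}\}$ for every algorithm. Independently in each segment, choose the null with probability $1/2$ and a uniform alternative otherwise. Given the earlier history, the learner is an algorithm for the current segment, so the bounds add. Each segment causes at most two changes and adds at most $3L_\kappa$ to the path length.

For (c), take $m=K$ and $M=\max\{1,\lceil128R_0e^{-b}\rceil\}$. Then $M\le K$, because $R_0\le K$ and $e^b>128$. Since $R_0\le2R$, we also have $M\le1+512e\kappa R$. The claim follows from~\eqref{eq:window}.\qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:det}
Let $x_1,\dots,x_m\in\R^d$, with $m\le K$ and $\|x_i\|_2\le2$. Put $A_i=\lambda I+\sum_{j<i}x_jx_j^\top$. If $\|x_i\|_{A_i^{-1}}>1$ for all $i$, then $m\le m_0$.
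\end{lemma}

\begin{proof}
We have $\det A_{i+1}=(1+\|x_i\|^2_{A_i^{-1}})\det A_i\ge2\det A_i$ and $A_{m+1}\preceq(\lambda+4K)I$. Hence $2^m\le(1+4K/\lambda)^d$.
\end{proof}

\begin{lemma}\label{lem:quad}
Suppose $|w-w'|_z\le1/4$. Let $s'\sim\P_{w'}(\cdot|z)$, let $X=\log\big(\P_w(s'|z)/\P_{w'}(s'|z)\big)$, and let $v=\operatorname{Var}\big(\psi(s'|z)^\top(w-w')\big)$. Then
\[
v\le|w-w'|_z^2,\qquad-\E X\le v,\qquad\E e^{X/2}\le e^{-v/12}.
\]
\end{lemma}

\begin{proof}
We have $\operatorname{Var}X=v$ and $\E e^X=1$. By~\eqref{eq:osc}, both $|X|$ and $|X-\E X|$ are at most $|w-w'|_z\le1/4$. This gives the first bound. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $-\E X=\log\E e^{X-\E X}\le v$. Finally, $t\mapsto e^{t/2}$ has slope at least $\frac12e^{-1/8}$ on $[-1/4,1/4]$. Therefore $1-(\E e^{X/2})^2=\operatorname{Var}(e^{X/2})\ge\frac14e^{-1/4}v\ge v/6$, which gives the third bound.
\end{proof}

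\begin{thebibliography}{99}
\bibitem{wzz} J. Wang, P. Zhao, and Z.-H. Zhou, ``Revisiting weighted strategy for non-stationary parametric bandits and MDPs,'' arXiv:2601.01069, 2026.
\bibitem{hwang} T. Hwang and M. Oh, ``Model-based reinforcement learning with multinomial logistic function approximation,'' in \emph{AAAI}, 2023.
\bibitem{li24} L.-F. Li, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou, ``Provably efficient reinforcement learning with multinomial logit function approximation,'' in \emph{NeurIPS}, 2024.
\bibitem{faury20} L. Faury, M. Abeille, C. Calauz\`enes, and O. Fercoq, ``Improved optimistic algorithms for logistic bandits,'' in \emph{ICML}, 2020.
\bibitem{abeille} M. Abeille, L. Faury, and C. Calauz\`enes, ``Instance-wise minimax-optimal algorithms for logistic bandits,'' in \emph{AISTATS}, 2021.
\bibitem{russac21} Y. Russac, L. Faury, O. Capp\'e, and A. Garivier, ``Self-concordant analysis of generalized linear bandits with forgetting,'' in \emph{AISTATS}, 2021.
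\bibitem{master} C.-Y. Wei and H. Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{COLT}, 2021.
\bibitem{cheung} W. C. Cheung, D. Simchi-Levi, and R. Zhu, ``Hedging the drift: Learning to optimize under nonstationarity,'' \emph{Management Science}, vol. 68, 2022.
\bibitem{hu} Z. Hu, Y. Yao, J. Zhang, and Z. Zhou, ``Dynamic regret for non-stationary linear bandits via misspecification reductions,'' arXiv:2607.02891, 2026.
\bibitem{dong} S. Dong, T. Ma, and B. Van Roy, ``On the performance of Thompson sampling on logistic bandits,'' in \emph{COLT}, 2019.
\bibitem{faury21} L. Faury, Y. Russac, M. Abeille, and C. Calauz\`enes, ``Regret bounds for generalized linear bandits under parameter drift,'' arXiv:2103.05750, 2021.
\bibitem{leeoh} J. Lee and M. Oh, ``Nonstationary generalized linear bandits with discounted online mirror descent,'' arXiv:2605.25590, 2026.
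\bibitem{park} J. Park, J. Kwon, and D. Lee, ``Infinite-horizon reinforcement learning with multinomial logit function approximation,'' in \emph{AISTATS}, 2025.
\bibitem{boudart} P. Boudart, P. Gaillard, and A. Rudi, ``Minimax optimal variance-aware regret bounds for multinomial logistic MDPs,'' arXiv:2605.19768, 2026.
\bibitem{zhong} H. Zhong, Z. Yang, Z. Wang, and C. Szepesv\'ari, ``Optimistic policy optimization is provably efficient in non-stationary MDPs,'' arXiv:2110.08984, 2021.
\bibitem{zhang} T. Zhang, ``Feel-good Thompson sampling for contextual bandits and reinforcement learning,'' \emph{SIAM J. Math. Data Sci.}, vol. 4, 2022.
\bibitem{agarwal} A. Agarwal and T. Zhang, ``Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity,'' in \emph{NeurIPS}, 2022.
\bibitem{russo16} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
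\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol. 32, 1998.
\bibitem{freund} Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, ``Using and combining predictors that specialize,'' in \emph{STOC}, 1997.
\bibitem{kalai} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, 2005.
\bibitem{baby} D. Baby and Y.-X. Wang, ``Optimal dynamic regret in exp-concave online learning,'' in \emph{COLT}, 2021.
\bibitem{li26} Y. Li et al., ``Dimension-optimal dynamic regret in exp-concave online learning,'' arXiv:2610.20187, 2026.
\bibitem{rmax} R. I. Brafman and M. Tennenholtz, ``R-max: A general polynomial time algorithm for near-optimal reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol. 3, 2002.
\bibitem{russo13} D. Russo and B. Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{NIPS}, 2013.
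\bibitem{sawarni} A. Sawarni, N. Das, S. Barman, and G. Sinha, ``Generalized linear bandits with limited adaptivity,'' in \emph{NeurIPS}, 2024.
\bibitem{auer} P. Auer, P. Gajane, and R. Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \emph{COLT}, 2019.
\bibitem{garivier} A. Garivier and E. Moulines, ``On upper-confidence bound policies for switching bandit problems,'' in \emph{ALT}, 2011.
\end{thebibliography}
\end{document}
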